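\documentclass[letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\dif}{\,\mathrm{d}}

\title{Attribution Learning Theory: Optimal Rates of Subjectivity Learning\\ for Every Bounded Loss and Every Distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Subjectivity learning explains conflicting data by attributing each sample to a subject. Its existing theory restricts the attribution to a class of small capacity and gives only sufficient conditions on that capacity. We determine how well an unrestricted attribution can be learned from $l$ data samples and $m$ subject samples. For every bounded measurable loss and every pair of distributions, the answer is the infimum over attributions $h$ of the excess global risk of $h$ plus $\sqrt{\chi^2(h)/n}$. Here $\chi^2(h)$ is the $\chi^2$-information between sample and subject, and $n=\min(l,m)$. One algorithm without tuning parameters attains this value, up to a universal factor and a term $n^{-1/2}$. No algorithm beats it by more than a universal factor when the distribution is randomly perturbed by less than the sampling noise. This yields a necessary and sufficient condition of consistency for each subject prior. We also express the worst-case rate of every loss, up to universal constants, through a scale-sensitive tropical rank. An attribution is the density of a transport plan, so these are also optimal rates for learning such densities under an arbitrary bounded cost.
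\end{abstract}

\section{Introduction}

When data from several tasks are pooled, one input can have several correct labels, and no single function fits them all. Su, Guo and Chen \cite{su19} proposed subjectivity learning for this situation. The machine learns a judgment $g(z,\tau)$ for each subject $\tau$, together with an attribution $h(z,\tau)=p(\tau|z)/p(\tau)$ that distributes the samples $z$ among the subjects. Both are fitted by empirical global risk minimization (EGRM), using $l$ data samples and $m$ subjects drawn from a prior.

The attribution is what separates this problem from supervised learning, and three questions about it remain. The first is when it can be learned. The conditions in \cite{su19} ask for bounded functions, two small entropies and a rule that couples $l$ to $m$, and their authors leave necessary conditions open. The second is how fast it can be learned. The third is how many subjects a given amount of data can support. Capacity arguments cannot answer these questions for an unrestricted attribution, since it can divide a finite sample in any way.

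We start from the observation that $h$ is the density of a coupling between the data distribution and the subject prior. Minimizing the global risk over $h$ is thus an optimal transport problem. It differs from the usual statistical transport problems in two ways. The cost is the loss of a learning machine and need not be continuous. The output must be a rule that keeps the risk low and the subjects balanced on unseen samples.

We show that the difficulty of this problem is governed by the \emph{effective number of subjects} $\iint h^2$ of the nearly optimal attributions. Our contributions are the following.

(1) In algorithm, we give one learner that achieves the best trade-off between risk and effective number of subjects, for all bounded losses and all distributions (Theorem~\ref{th:upper}). It can select the judgments as well (Theorem~\ref{th:joint}).

(2) In theory, we prove a matching lower bound around every pair of distributions (Theorem~\ref{th:lower}). The two sample sizes enter only through their minimum.

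(3) In consistency, we prove that learning with a given prior is possible exactly when uniformly bounded attributions approximate the optimal risk (Theorem~\ref{th:prior}).

(4) In combinatorics, we reduce the distribution-free rate of each loss to an equation for its tropical rank, with no logarithmic gap (Theorem~\ref{th:rank}).

\section{Related Work}

Earlier work falls into two groups. The first studies conflicting data. After \cite{su19}, a separate network was used to learn the attribution in \cite{su20}. In \cite{zhang}, batches are assigned to the best of finitely many models, and the authors prove a VC-type upper bound and a necessary condition on the number of models. These works do not determine a rate of learning from below.

The second group is statistical optimal transport. Sharp rates are known for the transport value under regularity of the cost \cite{manole,hundrieser}, and for smooth transport maps \cite{hutter}. The density of the entropic plan can be estimated at a fixed regularization level \cite{rigollet}. Two papers are closest to ours. Gonz\'alez-Sanz, Nutz and Stromme \cite{gns}, building on \cite{stromme}, bound the bias of the regularized empirical value by the standard deviation of the regularized density divided by $\sqrt n$. For the quadratic cost in $\mathbb R^d$ they deduce the rate $n^{-2/(d+4)}$ for estimating the value. That rate is not optimal for the value, and we show that it is optimal for learning the attribution. Nietert and Goldfeld \cite{nietert} judge a learned stochastic map by an optimality gap plus a feasibility gap, and we adopt this idea. They treat powers of the Euclidean distance, measure feasibility in Wasserstein distance, and obtain upper and lower bounds with different exponents. Our feasibility gap uses no metric and is more demanding, so our lower bounds do not apply to their error.

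Several of our tools are borrowed. Stochastic dual ascent for transport appears in \cite{genevay,seguy,mensch}, and our analysis of it is of the drift-plus-penalty kind \cite{neely}. Lemma~\ref{lem:round} is a variant of the rounding in \cite{altschuler}. Averages of empirical plans are studied in \cite{fatras}. Tropical rank comes from \cite{develin}, and we add a margin to it in the manner of the fat-shattering dimension \cite{alon}. The smooth example uses Minty's change of variables, as in \cite{carlier,eckstein}.

In summary, we know of no published matching bounds for learning a plan under a general cost, either in the worst case or around a given pair of distributions.

\section{The Framework of Attribution Learning}

This section defines the learning problem, its error, and the quantity that will determine the error.

\subsection{Problem Statement}

The data space $Z$ and the subject space $T$ are standard Borel spaces. We write $P$ for the data distribution and $\nu$ for the subject prior. Until Section~\ref{sec:joint} the judgment $g$ is fixed, and we abbreviate its loss by
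\[
L(z,\tau)=L_0(z,\tau,g(z,\tau)).
\]
Our only assumption is that $L:Z\times T\to[0,1]$ is measurable. The symbols $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(P\otimes\nu)$ for functions of $(z,\tau)$. A measure written before a function denotes integration. Thus $Ph$ is a function of $\tau$, and $\nu h$ is a function of $z$.

\begin{definition}
An \textbf{attribution} is a measurable $h\ge0$ with $\nu h=1$ and $Ph=1$ almost everywhere. The set of attributions is $\cH=\cH(P,\nu)$. The \textbf{global risk} and its optimal value are
\[
R(h)=\iint L\,h\dif P\dif\nu,\qquad R^*=R^*(P,\nu)=\inf_{h\in\cH}R(h).
\]
\end{definition}

This is the global risk of \cite{su19}. The two constraints say that $p(\tau|z)$ is a probability distribution and that its average over the data is the prior.

\subsection{Error of a Learner}

A learner knows $L$ and receives independent samples $z_1,\dots,z_l\sim P$ and $\tau_1,\dots,\tau_m\sim\nu$. It returns a function $\hat h\ge0$ on all of $Z\times T$. The learner may be randomized, and $\hat h$ is jointly measurable in all its arguments. Throughout, $n=\min(l,m)\ge2$.

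The constraints involve unknown distributions, so the learner can meet them only approximately.

\begin{definition}
The \textbf{imbalance} $b(h)$ of a function $h\ge0$, and the \textbf{error} of a learner, are given by
\[
b(h)^2=\int(\nu h-1)^2\dif P+\int(Ph-1)^2\dif\nu,\qquad
\Err=\E\,|R(\hat h)-R^*|+\sqrt{\E\,b(\hat h)^2}.
\]
We also use the weaker imbalance $b_1(h)=\int|\nu h-1|\dif P+\int|Ph-1|\dif\nu\le\sqrt2\,b(h)$.
\end{definition}

The two terms of $b^2$ are the $\chi^2$-divergences of the learned marginals from the true ones. The second corresponds to the load-balancing loss of a mixture of experts \cite{shazeer}. A function with small imbalance can always be repaired.

\begin{lemma}\label{lem:round}
For every integrable $h\ge0$ there is $h'\in\cH$ with
\[
R(h')\le R(h)+2b_1(h),\qquad \|h'-1\|\le\min\{\|h\|,\,3\|h-1\|\},\qquad h'\le h+2 .
\]
\end{lemma}
\begin{proof}
Given in Section~\ref{app:round} of the supplement.
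\end{proof}

\subsection{Effective Number of Subjects}

If $h$ divides the data deterministically among $K$ subjects of positive mass, then $\|h\|^2=K$, whatever those masses are. We therefore call $\|h\|^2$ the effective number of subjects of $h\in\cH$. It equals $1+\chi(h)^2$, where $\chi(h)=\|h-1\|$, and $\chi(h)^2$ is the $\chi^2$-information between sample and subject.

\begin{definition}
The \textbf{attribution index} of $(P,\nu)$ at sample size $n$ is
\[
\Psi_n(P,\nu)=\inf_{h\in\cH}\Big\{R(h)-R^*+\frac{\chi(h)}{\sqrt n}\Big\}.
\]
\end{definition}

Its form resembles the index of resolvability \cite{barron}. Applying Lemma~\ref{lem:round} to $\min(h,M)$ for large $M$ shows that bounded attributions approach $R^*$. Hence $\Psi_n\to0$ for every loss and every pair of distributions. In the other direction, $R(1)-R(h)\le\chi(h)$ gives
\begin{equation}\label{eq:gap}
\Psi_n\ge\frac{R(1)-R^*}{\sqrt n}.
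\end{equation}
The numerator is the risk gap between choosing subjects at random and choosing them optimally.

\section{The Theory of Attribution Learning}

We first describe the learner and show that the attribution index is its error and cannot be improved. We then derive the conditions of consistency, and finally let the judgments be learned too. The letter $C$ denotes universal constants.

\subsection{Principle of Penalized EGRM}

Let $k=\lfloor n/2\rfloor$. For $\eta>0$, the penalized empirical global risk on the first $k$ data and the first $k$ subjects is
\[
\hat V_\eta=\min_H\frac1{k^2}\sum_{i,j=1}^k\big(L(z_i,\tau_j)H_{ij}+\eta H_{ij}^2\big).
\]
The minimum is over nonnegative matrices whose rows and columns all have average $1$.

\begin{definition}\label{def:alg}
\textbf{(Penalized EGRM.)} First choose, among $\eta_j=2^{-j}/\sqrt k$ for $0\le j\le\lceil\log_2\sqrt k\rceil$, a value $\eta$ minimizing $\hat V_\eta+2/(\eta k)$. Then take $k$ unused data and $k$ unused subjects, renumbered as $(z_t,\tau_t)_{t\le k}$. Starting from $u_1=v_1=0$, set
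\begin{equation}\label{eq:rec}
\begin{aligned}
h_t(z,\tau)&=\frac1{2\eta}\big(u_t(z)+v_t(\tau)-L(z,\tau)\big)_+,\\
u_{t+1}(z)&=u_t(z)+\eta\big(1-h_t(z,\tau_t)\big),\\
v_{t+1}(\tau)&=v_t(\tau)+\eta\big(1-h_t(z_t,\tau)\big).
\end{aligned}
\end{equation}
Return $\hat h=\frac1k\sum_{t\le k}h_t$.
\end{definition}

The first stage selects the effective number of subjects by solving $O(\log n)$ convex quadratic programs. The second builds a function on the whole space. Computing the numbers $u_t(z_t)$ and $v_t(\tau_t)$ takes $O(n^2)$ operations and evaluations of $L$. After that, each value of $\hat h$ costs $O(n)$.

\subsection{Optimal Convergence with Two Coupled Variables}

\begin{theorem}\label{th:upper}
\textbf{(Convergence Theorem.)} For all $L$, $P$, $\nu$, $l$ and $m$, penalized EGRM satisfies
\[
\Err\le C\big(\Psi_n(P,\nu)+n^{-1/2}\big).
\]
\end{theorem}
\begin{proof}
Given in Section~\ref{app:upper} of the supplement.
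\end{proof}

In particular, the error tends to zero however $l$ and $m$ tend to infinity. By (\ref{eq:gap}), the term $n^{-1/2}$ only affects the constant when the risk gap is bounded away from zero.

A lower bound cannot hold at a single pair $(P,\nu)$, because a learner could have the answer for that pair built in. We therefore perturb the pair. Let $\mathrm{DP}(\kappa\mu)$ be the Dirichlet process with mean $\mu$ and concentration $\kappa$, and put
\begin{equation}\label{eq:perturb}
P'=\tfrac34P+\tfrac14Q,\qquad Q\sim\mathrm{DP}(lP).
\end{equation}
For each $f\in L^2(P)$, the average $P'f$ has mean $Pf$. Its standard deviation is less than a quarter of the standard error of a sample of size $l$.

\begin{theorem}\label{th:lower}
\textbf{(Optimality Theorem.)} Fix any $L$, $P$, $\nu$ and $l$. Draw $P'$ by (\ref{eq:perturb}), and give $l$ samples from $P'$ to any learner, which may also know $P$ and $\nu$. Measure its error for the pair $(P',\nu)$, with both expectations including the draw of $P'$. Then
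\[
\Err\ge\tfrac1{70}\,\Psi_l(P,\nu).
\]
Moreover, $\Psi_l(P',\nu)$ is dominated by a random variable with root mean square at most $4\Psi_l(P,\nu)+l^{-1/2}$. The same statements hold with the roles of $(P,l)$ and $(\nu,m)$ exchanged.
\end{theorem}
\begin{proof}
Given in Section~\ref{app:lower} of the supplement.
\end{proof}

Apply this theorem on the side with fewer samples. Its second assertion and Theorem~\ref{th:upper} show that penalized EGRM has error at most $C(\Psi_n(P,\nu)+n^{-1/2})$ in the same experiment. So one learner, which knows neither distribution, is optimal around every pair, up to the universal factor and the term $n^{-1/2}$. The two theorems also say how many subjects the data support: at accuracy $\varepsilon\ge n^{-1/2}$, the effective number is of order $n\varepsilon^2$.

The lower bound rests on the following idea. A learner that keeps the subjects balanced despite its uncertainty about $P'$ must output functions of small norm. Their average is a single attribution for $P$ with few effective subjects. Its risk can exceed $R^*$ because the perturbation raises the optimal risk, but convexity limits that increase to half of $\Psi_l$.

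\subsection{Necessary and Sufficient Conditions of Consistency}

In subjectivity learning the designer chooses the prior, while the data distribution is arbitrary. Let $M_l(\nu)$ be the infimum of $\sup_P\Err$ over learners that know $\nu$ and receive $l$ data samples.

\begin{theorem}\label{th:prior}
\textbf{(Equivalence Theorem.)} For every loss and every prior,
\[
\tfrac1{140}\sup_P\Psi_l(P,\nu)\le M_l(\nu)\le C\Big(\sup_P\Psi_l(P,\nu)+l^{-1/2}\Big).
\]
Consequently, these statements are equivalent.
\begin{enumerate}
\item Some learner is consistent uniformly in $P$, that is, $M_l(\nu)\to0$.
\item Penalized EGRM satisfies $\sup_P\Err\to0$ whenever $l,m\to\infty$.
\item For each $\varepsilon>0$ there is $K$ such that every $P$ has an attribution $h\le K$ with $R(h)\le R^*(P,\nu)+\varepsilon$.
\end{enumerate}
\end{theorem}
\begin{proof}
Given in Section~\ref{app:prior} of the supplement.
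\end{proof}

Thus boundedness, in this approximate form, is the whole condition. Neither an entropy condition on the attributions nor a rule coupling $l$ to $m$ is needed.

When the prior is arbitrary too, the rate can be read from finite submatrices of the loss.

\begin{definition}
Pairs $(z_1,\tau_1),\dots,(z_r,\tau_r)$ are \textbf{$\gamma$-separated} if every permutation $\sigma$ satisfies
\[
\sum_iL(z_i,\tau_{\sigma(i)})\ge\sum_iL(z_i,\tau_i)+\gamma\,\big|\{i:\sigma(i)\ne i\}\big|.
\]
The \textbf{tropical rank at scale $\gamma>0$}, written $r(\gamma)$, is the supremum of the sizes of such families.
\end{definition}

The function $r$ is nonincreasing, equals $1$ for $\gamma>1$, and is unchanged when data and subjects are exchanged. For a finite loss matrix and small $\gamma$ it is the usual tropical rank.

\begin{theorem}\label{th:rank}
\textbf{(Distribution-Free Rate.)} Let $\varepsilon_n=\inf\{\gamma>0:r(\gamma)-1\le n\gamma^2\}$. For every loss,
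\[
\frac{\varepsilon_n}{1700}\le\inf_{\text{learners}}\ \sup_{P,\nu}\ \Err\le64\,\varepsilon_n .
\]
The lower bound also holds in probability and for the weaker imbalance. For every learner and every $0<\gamma<\varepsilon_n$, there are finitely supported $P,\nu$ with
\[
\Pr\big\{|R(\hat h)-R^*|+b_1(\hat h)>\gamma/400\big\}\ge1/3 .
\]
In particular, distribution-free learning is possible if and only if $r(\gamma)<\infty$ for all $\gamma>0$.
\end{theorem}
\begin{proof}
Given in Section~\ref{app:rank} of the supplement.
\end{proof}

\begin{corollary}\label{cor:ex}
Let $B\subset\mathbb R^d$ be a closed ball of diameter $1$. The implied constants below do not depend on $n$.
\begin{enumerate}
\item[(a)] If $L$ is a metric on $Z=T$, then $r(\gamma)$ is the largest size of a set with pairwise distances at least $\gamma$. The Euclidean distance on $B$ has $\varepsilon_n\asymp n^{-1/(d+2)}$. The loss $\mathbf 1[z\ne\tau]$ on $[0,1]$ has $\varepsilon_n=1$.
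\item[(b)] The loss $\mathbf 1[z>\tau]$ on $[0,1]$ has $\varepsilon_n\asymp n^{-1/3}$.
\item[(c)] If $T=B$ and the gradients $\nabla_\tau L(z,\cdot)$ are uniformly bounded and uniformly Lipschitz, then $\varepsilon_n=O(n^{-2/(d+4)})$, whatever $Z$ is.
\item[(d)] If $L=|z-\tau|^2$ on $B\times B$, then $\Psi_n(P,\nu)\asymp n^{-2/(d+4)}$ for every pair with bounded Lebesgue densities.
\end{enumerate}
\end{corollary}
\begin{proof}
Given in Section~\ref{app:ex} of the supplement.
\end{proof}

The two zero-one losses in (a) and (b) both have VC dimension one in each variable. One is learnable and the other is not, so the VC dimension of the loss does not decide the question.

\subsection{Joint Control of Judgments and Subjects}\label{sec:joint}

Now let the judgment come from a finite or countable list, with losses $L_\alpha$ for $\alpha=1,2,\dots$. Write $R_\alpha$, $R^*_\alpha$ and $\hat V_{\alpha,\eta}$ for the corresponding quantities, and let $R^*_\Lambda=\inf_\alpha R^*_\alpha$. In the first stage of Definition~\ref{def:alg}, choose $(\hat\alpha,\hat\eta)$ minimizing
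\begin{equation}\label{eq:select}
\hat V_{\alpha,\eta}+\frac2{\eta k}+\sqrt{\frac{2\ln\alpha}k}.
\end{equation}
Run the second stage with $L_{\hat\alpha}$ and $\hat\eta$.

\begin{theorem}\label{th:joint}
For all $P$ and $\nu$, this learner satisfies
\[
\E\,|R_{\hat\alpha}(\hat h)-R^*_\Lambda|+\sqrt{\E\,b(\hat h)^2}\le
C\inf_{\alpha,\ h\in\cH}\bigg\{R_\alpha(h)-R^*_\Lambda+\sqrt{\frac{\|h\|^2+\ln\alpha}n}\bigg\}.
\]
\end{theorem}
\begin{proof}
Given in Section~\ref{app:upper} of the supplement.
\end{proof}

The right side always tends to zero. The description length of the judgment and the effective number of subjects enter as a sum. Classes of losses that are separable in the uniform norm are covered by listing a dense subset.

\section{Conclusion}

We have determined the statistical price of attributing samples to subjects. Around each pair of distributions it is the attribution index, and in the worst case it is set by the tropical rank of the loss. The results need no continuity of the loss and no model for the attribution, and the two sample sizes matter only through the smaller one.

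Our necessary conditions concern learning an unrestricted attribution by any method. They do not describe unpenalized EGRM over a given parametric class. We also make no optimality claim for the term that pays for the judgment in Theorem~\ref{th:joint}. Finally, the worst-case rate is the same for $b$ and $b_1$, but we have determined the local rate only for $b$.

\clearpage
\appendix
\begin{center}\textbf{\LARGE Supplementary Material}\end{center}

We write $B(h)=(1-\nu h,\,1-Ph)$, an element of the Hilbert space $X=L^2(P)\oplus L^2(\nu)$. The map $B$ is affine, and $\|B(h)\|_X=b(h)$. For $x=(u,v)\in X$, the sum $u+v$ denotes the function $u(z)+v(\tau)$. For square-integrable $h$,
\begin{equation}\label{eq:lagr}
R(h)+\langle x,B(h)\rangle_X=Pu+\nu v-\langle u+v-L,\,h\rangle .
\end{equation}

\section{Proof of the Rounding Lemma}\label{app:round}

\begin{proof}[Proof of Lemma~\ref{lem:round}]
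Let $a=\nu h$, $a'=Ph$ and $f=h/\max(1,a,a')$. The functions $p=1-\nu f$ and $q=1-Pf$ take values in $[0,1]$, and both have mean $\delta=1-\iint f$. Since $h-f\le h\,[(1-1/a)_++(1-1/a')_+]$,
\[
\delta\le P(1-a)+P(a-1)_++\nu(a'-1)_+=P(1-a)_++\nu(a'-1)_+\le b_1(h).
\]
Put $h'=(f+p+q)/(1+\delta)$. Both of its marginals equal $1$. Also $h'\le h+2$ and $R(h')\le R(h)+2\delta$.

Next, $(1+\delta)(h'-1)=f-\nu f-Pf+\iint f$. The right side is the orthogonal projection of $f$, and also of $f-1$, onto the functions with zero marginals. Hence $\|h'-1\|\le\min\{\|f\|,\|f-1\|\}$. To finish, use $0\le f\le h$ and
\[
|f-1|\le|h-1|+|a-1|+|a'-1|,
\]
where each term on the right has norm at most $\|h-1\|$.
\end{proof}

Since $2b_1\le3b$, every integrable $h\ge0$ satisfies
\begin{equation}\label{eq:abs}
R(h)+3b(h)\ge R^*,\qquad\text{and so}\qquad|R(h)-R^*|\le R(h)-R^*+6b(h).
\end{equation}

\section{Proof of the Convergence Theorem}\label{app:upper}

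We treat the two stages of the learner separately.

\begin{lemma}\label{lem:rec}
Suppose that numbers $A$ and $D$ satisfy, for all bounded measurable $u,v$,
\begin{equation}\label{eq:cert}
Pu+\nu v\le A+D\,\|(u+v-L)_+\| .
\end{equation}
Then $k$ steps of (\ref{eq:rec}) with a fixed $\eta>0$ give
\[
\Err\le A-R^*+\eta(2D^2+1)+\frac{98}{\eta k}.
\]
For each square-integrable $h\in\cH$, condition (\ref{eq:cert}) holds with $A=R(h)$ and $D=\|h\|$.
\end{lemma}

\begin{proof}
The last statement follows from (\ref{eq:lagr}), $B(h)=0$, $h\ge0$ and the Cauchy--Schwarz inequality.

Let $x_t=(u_t,v_t)$. These functions are bounded, and $(u_t+v_t-L)_+=2\eta h_t$. By (\ref{eq:lagr}) and (\ref{eq:cert}),
\begin{equation}\label{eq:step}
R(h_t)+\langle x_t,B(h_t)\rangle_X\le A+2\eta D\|h_t\|-2\eta\|h_t\|^2\le A+2\eta D^2-\tfrac32\eta\|h_t\|^2 .
\end{equation}
The update is $x_{t+1}=x_t+\eta Y_t$, where $Y_t=(1-h_t(\cdot,\tau_t),\,1-h_t(z_t,\cdot))$. The pair $(z_t,\tau_t)$ is independent of the past, so $Y_t$ has conditional mean $B(h_t)$. Using $h_t\ge0$, we also have
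\[
\E\|Y_t\|_X^2\le2+2\,\E\|h_t\|^2,\qquad \E\|Y_t-B(h_t)\|_X^2\le2\,\E\|h_t\|^2 .
\]
Therefore
\[
\E\|x_{t+1}\|_X^2-\E\|x_t\|_X^2\le2\eta\,\E\langle x_t,B(h_t)\rangle_X+2\eta^2\big(1+\E\|h_t\|^2\big).
\]
Insert (\ref{eq:step}), sum over $t$, and divide by $2\eta k$. With $S=\frac1k\sum_t\E\|h_t\|^2$, we get
\begin{equation}\label{eq:sum}
\E R(\hat h)+\frac{\E\|x_{k+1}\|_X^2}{2\eta k}+\frac\eta2S\le A+\eta(2D^2+1).
\end{equation}

Now $B(\hat h)=x_{k+1}/(\eta k)-\frac1k\sum_t(Y_t-B(h_t))$, and the summands are orthogonal martingale differences. Thus $\beta^2=\E\,b(\hat h)^2$ satisfies
\[
\beta^2\le\frac{2\,\E\|x_{k+1}\|_X^2}{\eta^2k^2}+\frac{4S}k .
\]
So the left side of (\ref{eq:sum}) is at least $\E R(\hat h)+\eta k\beta^2/8$. By (\ref{eq:abs}), $\Err\le\E R(\hat h)-R^*+7\beta$. The inequality $7\beta\le\eta k\beta^2/8+98/(\eta k)$ completes the proof.
\end{proof}

\begin{lemma}\label{lem:emp}
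Let $V_\eta=\inf_{h\in\cH}\{R(h)+\eta\|h\|^2\}$. For each square-integrable $h\in\cH$,
\[
V_\eta\le\E\hat V_\eta\le R(h)+2\eta\|h\|^2+\frac{4\|h\|}{\sqrt k}.
\]
For $y\ge0$, each of the events $\pm(\hat V_\eta-\E\hat V_\eta)>y$ has probability at most $e^{-ky^2}$.
\end{lemma}

\begin{proof}
The minimizing matrix $H$ is unique and depends continuously on the loss matrix, so it is measurable. Let $I,J$ be independent uniform indices. Then $(z_I,\tau_J)\sim P\otimes\nu$. Define $\bar h$ by $\bar h(z_I,\tau_J)=\E[H_{IJ}\mid z_I,\tau_J]$. The row and column constraints give $\bar h\in\cH$. Moreover $R(\bar h)=\E[L(z_I,\tau_J)H_{IJ}]$ and $\|\bar h\|^2\le\E H_{IJ}^2$. This proves the first inequality.

For the second, regard the matrix $h(z_i,\tau_j)$ as a function on $\{1,\dots,k\}^2$ with uniform marginals. Its risk has mean $R(h)$, and its squared norm has mean $\|h\|^2$. Each row or column average has mean $1$ and variance $\chi(h)^2/k$, so its $b_1$ has mean at most $2\|h\|/\sqrt k$. Lemma~\ref{lem:round} turns it into a feasible matrix. The expected risk of that matrix is at most $R(h)+4\|h\|/\sqrt k$, and its expected squared norm is at most $1+\|h\|^2\le2\|h\|^2$.

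Replacing one of the $2k$ samples changes the objective of each feasible matrix by at most $1/k$. The tail bound is then McDiarmid's inequality.
\end{proof}

Since bounded attributions approach $R^*$, the lemma shows that $R^*(P,\nu)$ is the infimum of $\E\hat V_\eta$ over $k$ and rational $\eta>0$. Hence $R^*$ is a measurable function of $(P,\nu)$.

\begin{proof}[Proof of Theorems~\ref{th:upper} and~\ref{th:joint}]
Theorem~\ref{th:upper} is the case of a list with one loss, because $\|h\|\le1+\chi(h)$. We prove Theorem~\ref{th:joint}. A minimizer of (\ref{eq:select}) exists because the last term tends to infinity with $\alpha$. Let $V_{\alpha,\eta}$ be $V_\eta$ for the loss $L_\alpha$, and put
\[
G=V_{\hat\alpha,\hat\eta}-R^*_\Lambda+\frac1{\hat\eta k}\ge0 .
\]
Condition on the first stage and apply Lemma~\ref{lem:rec}, using $2\|h\|^2+1\le3\|h\|^2$ and $R_{\hat\alpha}(h)\ge R^*_{\hat\alpha}$. The conditional error, measured against $R^*_\Lambda$, is at most
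\[
R^*_{\hat\alpha}-R^*_\Lambda+3\big(V_{\hat\alpha,\hat\eta}-R^*_{\hat\alpha}\big)+\frac{98}{\hat\eta k}\le98\,G .
\]
So the left side in Theorem~\ref{th:joint} is at most $196\sqrt{\E G^2}$.

Note that $1/(\eta_jk)=2^j/\sqrt k$. Define
\[
\Xi=\sup_{\alpha,j}\Big(\E\hat V_{\alpha,\eta_j}-\hat V_{\alpha,\eta_j}-\frac{2^j+\sqrt{2\ln\alpha}}{\sqrt k}\Big)_+ .
\]
By Lemma~\ref{lem:emp}, $\Pr\{\Xi>y\}\le e^{-ky^2}\sum_\alpha\alpha^{-2}\sum_{j\ge0}e^{-4^j}\le e^{-ky^2}$. Thus $\E\Xi^2\le1/k$. The same lemma gives $\Var\,\hat V_{\alpha,\eta}\le2/k$.

Because $V_{\alpha,\eta}\le\E\hat V_{\alpha,\eta}$, the quantity $G+R^*_\Lambda-\Xi$ is at most the minimum of (\ref{eq:select}). It is therefore at most the value of (\ref{eq:select}) at any fixed $(\alpha,\eta_j)$. For square-integrable $h\in\cH$, Lemma~\ref{lem:emp} and Minkowski's inequality yield
\[
\sqrt{\E G^2}\le R_\alpha(h)-R^*_\Lambda+\frac{2^{1-j}\|h\|^2+4\|h\|+2^{j+1}+\sqrt{2\ln\alpha}+3}{\sqrt k}.
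\]
If $\|h\|\le\sqrt k$, the grid contains $j$ with $\|h\|\le2^j\le2\|h\|$. The numerator is then at most $13\|h\|+\sqrt{2\ln\alpha}$. If $\|h\|>\sqrt k$, use instead the attribution $1$, whose risk is at most $1<\|h\|/\sqrt k$. In both cases
\[
\sqrt{\E G^2}\le R_\alpha(h)-R^*_\Lambda+\frac{14\|h\|+\sqrt{2\ln\alpha}}{\sqrt k}.
\]
Since $k\ge n/3$, the theorem follows.
\end{proof}

\section{Proof of the Optimality Theorem}\label{app:lower}

We use two facts about $Q\sim\mathrm{DP}(\kappa\mu)$ from \cite{ferguson}. First, $\E Q=\mu$, and for $\mu$-integrable $f$,
\begin{equation}\label{eq:dp}
\Var(Qf)=\frac{\Var_\mu f}{\kappa+1}.
\end{equation}
For $f\ge0$ this includes the case of infinite variance, by monotone convergence. Second, given independent draws $\zeta_1,\dots,\zeta_N$ from $Q$, the conditional law of $Q$ is $\mathrm{DP}(\kappa\mu+\sum_i\delta_{\zeta_i})$.

\begin{proof}[Proof of Theorem~\ref{th:lower}]
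All definitions are symmetric in data and subjects, so we treat only the perturbation of $P$. Quantities for $(P',\nu)$ carry the subscript $P'$, and those without a subscript refer to $(P,\nu)$. Write $\Psi=\Psi_l(P,\nu)$ and
\[
e=\E\,|R_{P'}(\hat h)-R^*(P',\nu)|,\qquad\beta^2=\E\,b_{P'}(\hat h)^2 .
\]
We may assume that $\beta<\infty$.

\emph{Step 1: balance forces a small norm.} Generate each data sample by tossing a coin, drawing from $Q$ with probability $1/4$ and from $P$ otherwise. Let $\mathcal D$ consist of the samples, the coins and the learner's randomness. Then $\hat h$ is determined by $\mathcal D$. If $N$ samples came from $Q$, the law of $Q$ given $\mathcal D$ is $\mathrm{DP}(\kappa\bar Q)$, where
\[
\kappa=l+N\le2l,\qquad\bar Q\ge\frac l\kappa P\ge\frac12P .
\]
Hence $\bar P=\E[P'\mid\mathcal D]=\frac34P+\frac14\bar Q\le2\bar Q$.

Fix $\tau$ and let $f=\hat h(\cdot,\tau)$. Since $\beta<\infty$, we have $\bar Pf<\infty$ for almost every $(\mathcal D,\tau)$. By (\ref{eq:dp}) and $\kappa+1\le3l$,
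\[
\E[(P'f-1)^2\mid\mathcal D]=(\bar Pf-1)^2+\frac{\Var_{\bar Q}f}{16(\kappa+1)}\ge(\bar Pf-1)^2+\frac{\Var_{\bar Q}f}{48\,l}.
\]
On the other hand, $\Var_{\bar P}f\le\bar P(f-\bar Qf)^2\le2\Var_{\bar Q}f$. Therefore
\[
\bar P(f-1)^2=(\bar Pf-1)^2+\Var_{\bar P}f\le96\,l\;\E[(P'f-1)^2\mid\mathcal D].
\]
Integrating over $\tau$ and $\mathcal D$ gives
\begin{equation}\label{eq:norm}
\E\iint(\hat h-1)^2\dif P'\dif\nu\le96\,l\,\beta^2 .
\end{equation}

\emph{Step 2: averaging.} Given $Q$ and $\mathcal D$, draw $(\zeta,\theta)\sim P'\otimes\nu$. Unconditionally, $(\zeta,\theta)\sim P\otimes\nu$. Define a deterministic function $\bar h\ge0$ by
\[
\bar h(\zeta,\theta)=\E[\hat h(\zeta,\theta)\mid\zeta,\theta].
\]
Then $R(\bar h)=\E R_{P'}(\hat h)$. The marginals of $\bar h$ are
\[
(\nu\bar h)(\zeta)=\E[(\nu\hat h)(\zeta)\mid\zeta],\qquad(P\bar h)(\theta)=\E[(P'\hat h)(\theta)\mid\theta].
\]
Jensen's inequality gives $b(\bar h)\le\beta$, and with (\ref{eq:norm}) it gives $\|\bar h-1\|\le10\sqrt l\,\beta$. By Lemma~\ref{lem:round} there is $h'\in\cH(P,\nu)$ with $R(h')\le R(\bar h)+3\beta$ and $\chi(h')\le30\sqrt l\,\beta$. Using $h'$ in the definition of $\Psi$, we obtain
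\begin{equation}\label{eq:avg}
\Psi\le\E R^*(P',\nu)-R^*+e+33\beta .
\end{equation}

\emph{Step 3: the optimal risk rises little.} Take couplings of $(P,\nu)$ and $(Q,\nu)$ that have densities with respect to the products of their marginals. Their mixture with weights $\frac34,\frac14$ is a coupling of $(P',\nu)$ with the same property. Hence
\[
R^*(P',\nu)\le\tfrac34R^*+\tfrac14R^*(Q,\nu).
\]
Let $h\in\cH(P,\nu)$ be square-integrable. Since $\E Q=P$, almost surely $\nu h=1$ holds $Q$-almost everywhere. Apply Lemma~\ref{lem:round} to $h$ under $(Q,\nu)$, and then use (\ref{eq:dp}):
\[
\E R^*(Q,\nu)\le R(h)+2\,\E\int|Qh-1|\dif\nu\le R(h)+\frac{2\chi(h)}{\sqrt l}.
\]
Thus $\E R^*(Q,\nu)-R^*\le2\Psi$, and so $\E R^*(P',\nu)-R^*\le\Psi/2$. With (\ref{eq:avg}) this gives $\Psi\le66(e+\beta)$, which proves the lower bound.

\emph{Step 4: the index is stable.} By (\ref{eq:abs}),
\[
\inf_{h\ge0,\ h\in L^2}\ \max_{\|x\|_X\le3}\ \big\{R(h)+\langle x,B(h)\rangle_X\big\}\ge R^* .
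\]
The expression is affine and continuous in each argument, and the ball is weakly compact. By the minimax theorem, a single $x=(u,v)$ with $\|x\|_X\le3$ makes (\ref{eq:lagr}) at least $R^*$ for all such $h$. This forces $Pu+\nu v\ge R^*$, and $u+v\le L$ almost everywhere for $P\otimes\nu$. Since $\E P'=P$, the exceptional set is almost surely null for $P'\otimes\nu$. Hence
\[
R^*(P',\nu)\ge P'u+\nu v\ge R^*+(P'-P)u .
\]
For square-integrable $h\in\cH(P,\nu)$, Lemma~\ref{lem:round} under $(P',\nu)$ now gives
\[
\Psi_l(P',\nu)\le R(h)-R^*+\big|(P'-P)\big(\nu(Lh)-u\big)\big|+2\int|P'h-1|\dif\nu+\frac{3\|h-1\|_{P'}}{\sqrt l}.
\]
The function $\nu(Lh)-u$ has norm at most $4$ in $L^2(P)$. By (\ref{eq:dp}) and $\E P'=P$, the last three terms have root mean squares at most $1/\sqrt l$, $\chi(h)/(2\sqrt l)$ and $3\chi(h)/\sqrt l$. The first of these bounds is strict, uniformly in $h$, because (\ref{eq:dp}) has denominator $l+1$. Choosing $h$ close enough to the infimum in $\Psi$ proves the second assertion.
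\end{proof}

\section{Proof of the Equivalence Theorem}\label{app:prior}

\begin{proof}[Proof of Theorem~\ref{th:prior}]
A learner that knows $\nu$ can draw $l$ subjects and apply Theorem~\ref{th:upper}. This gives the upper bound. If a learner has $\sup_P\Err\le M$, each of the two terms of its error in Theorem~\ref{th:lower} is at most $M$. So $2M\ge\Psi_l(P,\nu)/70$ for every $P$, which is the lower bound.

Statement 2 implies statement 1. Statement 3 gives $\sup_P\Psi_n\le\varepsilon+\sqrt{K/n}$, so it implies statement 2 by Theorem~\ref{th:upper}.

Assume statement 1, and choose $l$ with $\sup_P\Psi_l<\varepsilon/2$. Every $P$ then has $h\in\cH$ with $R(h)\le R^*+\varepsilon/2$ and $\|h\|^2\le K_0=1+l\varepsilon^2$. For $M=8K_0/\varepsilon$,
\[
b_1(\min(h,M))=2\iint(h-M)_+\dif P\dif\nu\le\frac{2K_0}M=\frac\varepsilon4 .
\]
Lemma~\ref{lem:round}, applied to $\min(h,M)$, gives statement 3 with $K=M+2$.
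\end{proof}

\section{Proof of the Distribution-Free Rate}\label{app:rank}

The upper bound comes from the following inequality. It controls an integral against an arbitrary coupling by an integral against the product measure.

\begin{lemma}\label{lem:turan}
Suppose that $r=r(\gamma)<\infty$. Let $u,v$ be bounded and measurable, and put $w=u+v-L$. Every coupling $\pi$ of $P$ and $\nu$ satisfies
\[
\int(w-\gamma)_+\dif\pi\le\sqrt{2r}\,\|w_+\| .
\]
\end{lemma}

\begin{proof}
Let $W=(w-\gamma)_+$ and $\mu=\int W\dif\pi$, and assume $\mu>0$. Draw $N$ independent pairs $(z_i,\tau_i)$ from the probability measure $W\pi/\mu$. Write $w_{ij}=w(z_i,\tau_j)$ and $W_i=w_{ii}-\gamma>0$. Join distinct indices $i,j$ by an edge if
\[
\max(w_{ij},w_{ji})\ge\frac{W_i+W_j}2 .
\]
Let $\sigma$ permute an independent set of this graph, and let $I$ be the set of indices that it moves. The terms $u$ and $v$ cancel in the next sum, so
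\[
\sum_{i\in I}\big(L(z_i,\tau_{\sigma(i)})-L(z_i,\tau_i)\big)=\sum_{i\in I}(w_{ii}-w_{i\sigma(i)})\ge\sum_{i\in I}\Big(W_i+\gamma-\frac{W_i+W_{\sigma(i)}}2\Big)=\gamma|I| .
\]
Independent sets are thus $\gamma$-separated and have size at most $r$. By Tur\'an's theorem, the graph has at least $N(N-r)/(2r)$ edges. Take expectations and let $N\to\infty$. The probability that two given indices are joined is at least $1/r$.

If $w(z,\tau')\ge\frac12(W(z,\tau)+W(z',\tau'))$, then $W(z,\tau)W(z',\tau')\le w_+(z,\tau')^2$. So the same probability is at most
\[
\frac2{\mu^2}\iint w_+(z,\tau')^2\dif\pi(z,\tau)\dif\pi(z',\tau')=\frac{2\|w_+\|^2}{\mu^2}.
\]
Comparing the two bounds proves the lemma.
\end{proof}

\begin{lemma}\label{lem:price}
In a $\gamma$-separated family the $z_i$ are distinct, and so are the $\tau_i$. There are $u_i\in[0,1]$ and $v_j\in[-1,0]$ such that $\Delta_{ij}=L(z_i,\tau_j)-u_i-v_j$ equals $0$ for $i=j$ and lies in $[\gamma,2]$ for $i\ne j$.
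\end{lemma}

\begin{proof}
If a point were repeated, a transposition would leave the total loss unchanged. Write $L_{ij}=L(z_i,\tau_j)$, and give the arc $i\to j$ the weight $L_{ij}-L_{ii}-\gamma$ for $i\ne j$. No cycle has negative weight. Shortest paths therefore give numbers $p_i$ with $p_i\le L_{ij}-L_{ii}-\gamma+p_j$ for $i\ne j$. Shift them so that their minimum is $0$, and put $u_i=L_{ii}+p_i$ and $v_j=-p_j$. Then $u_i\le L_{ij}+p_j$ for all $j$. Taking $j$ with $p_j=0$ gives $0\le p_i\le u_i\le1$, and the claims follow.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:rank}]
\emph{Upper bound.} Let $\gamma>\varepsilon_n$, so that $r=r(\gamma)\le1+n\gamma^2$.

If $r=1$, any two pairs satisfy $L(z,\tau')+L(z',\tau)<L(z,\tau)+L(z',\tau')+2\gamma$. Integrating both pairs against $h\dif P\dif\nu$ gives $R(1)\le R(h)+\gamma$ for all $h\in\cH$. The constant learner $\hat h=1$ thus has error at most $\gamma$.

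If $r\ge2$, then $r\le2n\gamma^2$. For $\pi=h\dif P\dif\nu$ with $h\in\cH$, Lemma~\ref{lem:turan} gives
\[
Pu+\nu v=R(h)+\int w\dif\pi\le R(h)+\gamma+\sqrt{2r}\,\|w_+\| .
\]
So (\ref{eq:cert}) holds with $A=R^*+\gamma$ and $D^2=2r$. Run (\ref{eq:rec}) for $n$ steps with $\eta=3/(n\gamma)$. By Lemma~\ref{lem:rec},
\[
\Err\le\gamma+5\eta r+\frac{98}{\eta n}\le\gamma+30\gamma+33\gamma=64\gamma .
\]
Now let $\gamma$ decrease to $\varepsilon_n$.

\emph{Lower bound.} We use Assouad's method \cite{tsybakov}. By symmetry, assume $n=l$. Let $0<\gamma<\varepsilon_n\le1$. Then $r(\gamma)>1+n\gamma^2$, so there is a $\gamma$-separated family of even size $r\ge\max(2,n\gamma^2)$. Let $\nu$ be uniform on its subjects, and let $\delta=\gamma/50$. For $s\in\{-1,1\}^{r/2}$, define
\[
P_s(z_{2a-1})=\frac{1+\delta s_a}r,\qquad P_s(z_{2a})=\frac{1-\delta s_a}r .
\]
Call $h\ge0$ \emph{good for $s$} if $|R(h)-R^*|+b_1(h)\le\delta/8=\gamma/400$ under $(P_s,\nu)$.

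Suppose that $h$ is good for $s$. Put $h_{ij}=h(z_i,\tau_j)$, $\pi_{ij}=P_s(z_i)h_{ij}/r$ and $\omega=\sum_{i\ne j}\pi_{ij}$. With $u,v$ from Lemma~\ref{lem:price},
\[
R(h)\ge P_su+\nu v+\gamma\omega-b_1(h).
\]
Some coupling of $(P_s,\nu)$ has off-diagonal mass $\delta/2$, so $R^*\le P_su+\nu v+\delta$. It follows that $\gamma\omega\le9\delta/8$, and so $\omega\le1/40$.

Suppose that $h$ is also good for $s'$, which differs from $s$ in a fraction $\rho$ of the coordinates. Let $\xi_i\in\{-1,0,1\}$ be the sign of $P_s(z_i)-P_{s'}(z_i)$, and let $I=\{i:\xi_i\ne0\}$. The points indexed by $I$ have $P_s$-mass $\rho$, so $\sum_{i\in I}\pi_{ii}\ge\rho-\delta/8-\omega$. Both $P_sh$ and $P_{s'}h$ are within $\delta/8$ of $1$ in $L^1(\nu)$. Testing their difference against $\xi$ gives
\[
\frac\delta4\ge\frac{2\delta}{r^2}\sum_{i,j}\xi_i\xi_jh_{ij}\ge2\delta\Big(\frac{\rho-\delta/8-\omega}{1+\delta}-\frac\omega{1-\delta}\Big).
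\]
Since $\delta\le1/50$ and $\omega\le1/40$, this implies $\rho\le1/5$.

Given a learner, let $\hat s$ be the first sign vector for which $\hat h$ is good, or a fixed vector if there is none. Draw $s$ uniformly. When two sign vectors differ in one coordinate, the laws of the data samples have Kullback--Leibler divergence
\[
n\,\frac{2\delta}r\ln\frac{1+\delta}{1-\delta}\le\frac{5n\delta^2}r\le\frac1{500}.
\]
By Pinsker's inequality their total variation distance is below $0.04$. The subject samples do not depend on $s$. Hence each coordinate of $\hat s$ is wrong with probability at least $0.48$.

If $\hat h$ is good for $s$, at most a fifth of the coordinates are wrong. So the probability $q$ that it is not good satisfies $0.48\le\frac15(1-q)+q$, which gives $q>1/3$. The same holds for some fixed $s$. For that $s$ we get $\sqrt2\,\Err\ge\gamma/1200$, and therefore $\Err\ge\gamma/1700$.

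Finally, $\varepsilon_n\to0$ if and only if $r(\gamma)$ is finite for every $\gamma>0$.
\end{proof}

\section{Proof of the Examples}\label{app:ex}

\begin{proof}[Proof of Corollary~\ref{cor:ex}]
Write $L_{ij}=L(z_i,\tau_j)$. Applying a transposition shows that any two members of a $\gamma$-separated family satisfy
\begin{equation}\label{eq:swap}
2\gamma\le L_{ij}+L_{ji}-L_{ii}-L_{jj}.
\end{equation}

(a) By the triangle inequality, the right side of (\ref{eq:swap}) is at most $2L(z_i,z_j)$. Conversely, points with pairwise distances at least $\gamma$ form a separated family with $\tau_i=z_i$. The rates follow from the definition of $\varepsilon_n$.

(b) The pairs $z_i=\tau_i=i/r$ are $(1/r)$-separated, because every permutation other than the identity has total loss at least $1$. Conversely, suppose that $|v_i-v_j|<\gamma$ for some $i\ne j$ in Lemma~\ref{lem:price}. Then $L_{ij}>L_{ii}$ and $L_{ji}>L_{jj}$. This means $z_i\le\tau_i<z_j\le\tau_j<z_i$, which is impossible. Thus $\lfloor1/\gamma\rfloor\le r(\gamma)\le1+1/\gamma$.

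(c) Let $M>0$ bound the gradients and their Lipschitz constants. Put $a_i=\nabla_\tau L(z_i,\tau_i)$ and $y_i=\tau_i-a_i/(2M)$. By (\ref{eq:swap}) and Taylor's formula,
\[
2\gamma\le-(a_i-a_j)\cdot(\tau_i-\tau_j)+M|\tau_i-\tau_j|^2\le M|y_i-y_j|^2 .
\]
The $y_i$ lie in a ball of radius $1$. Hence $r(\gamma)=O(\gamma^{-d/2})$ for $\gamma\le1$, which gives the rate.

(d) Theorems~\ref{th:lower} and~\ref{th:rank}, with $l=m=n$, give $\Psi_n\le140\cdot64\,\varepsilon_n$. So the upper bound follows from (c).

Since $L$ is uniformly continuous, averaging a coupling over the cells of fine product partitions shows that $R^*$ is the minimum over all couplings. Kantorovich duality gives continuous $u,v$ with $\Delta=L-u-v\ge0$ and $Pu+\nu v=R^*$. Let $S=\{\Delta\le\gamma\}$. Two points $(z,\tau),(z',\tau')\in S$ satisfy
\[
2(z-z')\cdot(\tau-\tau')=\Delta(z,\tau')+\Delta(z',\tau)-\Delta(z,\tau)-\Delta(z',\tau')\ge-2\gamma .
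\]
If also $z+\tau=z'+\tau'$, this gives $|z-z'|^2\le\gamma$. By Fubini's theorem and the bounded densities, $(P\otimes\nu)(S)=O(\gamma^{d/2})$.

An attribution with $R(h)-R^*=\iint\Delta\,h\dif P\dif\nu\le\gamma/2$ puts mass at least $1/2$ on $S$. The Cauchy--Schwarz inequality then gives $\|h\|\ge c\gamma^{-d/4}$, where $c>0$ depends only on $d$ and the density bounds. Hence
\[
\Psi_n\ge\min\Big\{\frac\gamma2,\ \frac{c\gamma^{-d/4}-1}{\sqrt n}\Big\}.
\]
Taking $\gamma$ to be a small constant multiple of $n^{-2/(d+4)}$ completes the proof.
\end{proof}

\end{document}
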